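# Robustness of Bounded-Rational Control via Averaging the Privacy Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback controllers are often designed with the true state in hand and then deployed on an estimate of it. For bounded-rational (Gibbs) controllers, Pacelli and Majumdar bounded the resulting increase in cost by an exponential function of the privacy level and the information usage. Their proof is a large-deviation argument. This paper gives a shorter one: average the privacy inequality over the input that the deployed controller selects, and use the non-negativity of relative entropy. The result is an additive bound that implies the original one. Two telescoping sums extend it to multi-step problems with stochastic dynamics. Small examples show that the conditioning in the original statement cannot be omitted.

## I. Introduction

A robot rarely knows its state exactly. In practice, its controller is designed *offline*, where the state is available, and is run *online* on the output of an estimator. This workflow is justified only if the online cost can be bounded using offline quantities.

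Pacelli and Majumdar [1] gave such a bound for *bounded-rational* controllers, which trade cost against relative entropy from a prior. These controllers are *differentially private* in the state. Their main theorem states that the online cost exceeds the offline cost by at most

$$\beta^{-1}\,\mathbb E[\exp(\rho_\beta+D)].$$

Here $\beta$ is the inverse temperature, $\rho_\beta$ is the scaled estimation error, and $D$ is the information usage. The proof passes privacy through a post-processing lemma, applies a Chernoff bound, and changes measure. It then factors an expectation, evaluates a cumulant-generating function with a variational lemma, and integrates a tail bound.

**Statement of Contributions.** This paper shows that these steps can be replaced by a single average. The log-density of a Gibbs controller is an affine function of the cost. The privacy inequality, which compares log-densities, is therefore already an inequality about costs. Averaging it gives the stronger bound $\beta^{-1}\mathbb E[\rho_\beta+D]$.

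Both the single-step and multi-step theorems of [1] are proved this way. No lemma from [1] is used, and the only information-theoretic fact needed is that relative entropy is non-negative.

The theorems in [1] are conditioned on the input having a small Lipschitz constant [1, Remark 3]. Section IV-B makes this convention precise. Section VI shows that the theorems fail if the conditioning is dropped or applied to only some of the terms.

## II. Related Work

The ingredients of the proof are standard. What is offered here is their use to shorten and strengthen the theorems of [1], for which I know of no other proof.

### A. Privacy of the Exponential Mechanism

The exponential mechanism and its privacy proof are due to McSherry and Talwar [2]. A metric version appears in [3], and the same argument is repeated in Appendix I. Zhang et al. [4] allow some actions to have large sensitivity, provided those actions are unlikely under both neighboring inputs. Section VI-A shows what can happen when they are unlikely under only one.

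### B. Free Energy and Performance Bounds

The averaging step is an instance of the calculation behind the Gibbs variational principle. That principle was applied to the exponential mechanism in [5], [6]. Perlaza and Bisson [7] express changes in an expectation through relative entropies involving Gibbs measures, and the identity in Remark 2 is of that type. In control, variational arguments give both upper [8] and lower [9] bounds on cost under partial observability. Neither of those is the bound considered here.

### C. Sequential Decisions with State Errors

The first telescoping sum in Appendix II is the performance-difference argument of Kakade and Langford [10], in its entropy-regularized form [11], [12]. Related guarantees cover adversarially perturbed observations [13] and certainty-equivalent policies with bounded costs [14]. The bounds considered here allow unbounded costs and can be evaluated along offline trajectories.

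## III. Notation

The notation largely follows [1]. States lie in a pseudometric space $(\mathbf X,\rho)$ and inputs lie in $\mathbf U$. Random variables are uppercase, and script letters denote distributions and transition kernels. The relative entropy is $\mathbb D[\cdot\|\cdot]$, and $L(u)$ is the Lipschitz constant of $x\mapsto H(x,u)$ for a cost $H$. As in [1], measurability and the existence of the needed moments are assumed. In particular, partition functions are positive and finite.

## IV. Robustness for a Single Decision

### A. Problem Statement

Fix a real-valued cost $H(x,u)$, a prior $\mathcal U^\perp$ on $\mathbf U$, and $\beta>0$. Define

$$F(x):=-\beta^{-1}\log\int e^{-\beta H(x,u)}\,\mathcal U^\perp\{du\},\qquad g(x,u):=\beta F(x)-\beta H(x,u).$$

The function $F$ is the *free energy*. The bounded-rational controller $\mathcal U^\beta(x)$ is the distribution with density $e^{g(x,\cdot)}$ relative to $\mathcal U^\perp$. Write $\mathbb E_x$ for the expectation over $U\sim\mathcal U^\beta(x)$. The controller's information usage is, by definition,

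$$D(x):=\mathbb D[\mathcal U^\beta(x)\|\mathcal U^\perp]=\mathbb E_x[g(x,U)]=\beta F(x)-\beta\,\mathbb E_x[H(x,U)].\tag{1}$$

Acting on an estimate $\hat x$ when the state is $x$ increases the expected cost by

$$\delta(x,\hat x):=\mathbb E_{\hat x}[H(x,U)]-\mathbb E_x[H(x,U)].$$

For a random state $X$ and estimate $\hat X$, the gap between the online and offline costs is $\Delta\mathbb J:=\mathbb E[\delta(X,\hat X)]$.

### B. The Conditioning Event

For $l>0$, let $\mathbf U(l):=\{u: L(u)<l\}$ and $\rho_\beta:=2\beta l\rho$. The confidence level in [1] is

$$1-\gamma(l):=\mathbb E\big[1_{\mathbf U(l)}(U)\,e^{-\rho_\beta(X,\hat X)}\big].$$

Since $e^{-\rho_\beta}\le1$, the event $U\in\mathbf U(l)$ has probability at least $1-\gamma(l)$ under the law used to compute $\gamma(l)$. Assume $\gamma(l)<1$, since otherwise nothing is claimed. Then $\mathbf U(l)$ has positive prior mass.

Following [1, Remark 3], the expectations in the theorem are conditioned on this event. Precisely, *at each state, every distribution over inputs is conditioned on $\mathbf U(l)$*. This includes both arguments of the relative entropy.

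Conditioning a Gibbs measure gives the Gibbs measure of the conditioned prior, because both are proportional to $1_{\mathbf U(l)}e^{-\beta H(x,\cdot)}\,\mathcal U^\perp$. So the convention amounts to replacing $\mathcal U^\perp$ by $\mathcal U^\perp\{\cdot\mid\mathbf U(l)\}$ in Section IV-A. If all inputs lie in $\mathbf U(l)$, it changes nothing.

### C. Bounding the Performance Gap

**Theorem 1.** *Conditioned on $U\in\mathbf U(l)$, an event of probability at least $1-\gamma(l)$, every pair $x,\hat x$ satisfies*

$$\beta\,\delta(x,\hat x)\le\rho_\beta(x,\hat x)+D(x).\tag{2}$$

*Consequently,*

$$\Delta\mathbb J\le\frac1\beta\,\mathbb E\big[\rho_\beta(X,\hat X)+D(X)\big]\le\frac1{e\beta}\,\mathbb E\Big[\exp\big(\rho_\beta(X,\hat X)+D(X)\big)\Big].\tag{3}$$

*Proof.* See Appendix I. ∎

The last expression is the bound of [1, Theorem 1] divided by $e$. The middle one needs only first moments, so it can be finite when the original bound is infinite.

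**Remark 1.** The proof of (2) uses the Lipschitz condition only to obtain the *privacy inequality*

$$g(\hat x,u)\le g(x,u)+\rho_\beta(x,\hat x)\quad\text{for }\mathcal U^\perp\text{-almost every }u.\tag{4}$$

Suppose instead that the unconditioned controller satisfies (4) with probability $1-\gamma$ over $(X,\hat X)$, as in random differential privacy. Then it satisfies (2) on that event, and (3) holds conditioned on that event.

**Remark 2.** A variant needs no conditioning at all. Let $p=\mathcal U^\beta(x)$ and $q=\mathcal U^\beta(\hat x)$. By (1), $\beta\delta=D(x)-D(\hat x)+\mathbb D[q\|p]$. Moreover,

$$\mathbb D[q\|p]+\mathbb D[p\|q]=\beta\,(\mathbb E_{\hat x}-\mathbb E_x)\big[H(x,U)-H(\hat x,U)\big].$$

Hence (2) holds for the unconditioned controller with $2l$ replaced by $\mathbb E_x[L(U)]+\mathbb E_{\hat x}[L(U)]$, whenever this sum is finite.

## V. Extension to Trajectories

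Consider dynamics $X_{t+1}\sim\mathcal F_t(X_t,U_t)$, estimates $\hat X_t\sim\hat{\mathcal X}_t(X_t)$, and priors $\mathcal U_t^\perp$. The costs are $c_t(x,u)$ for $0\le t<t_f$, with terminal cost $c_{t_f}(x)$. As in [1], the value function is the free energy. Set $F_{t_f}:=c_{t_f}$ and, backward in time,

$$H_t(x,u):=c_t(x,u)+\mathbb E\big[F_{t+1}(\mathcal F_t(x,u))\big].$$

Define $\mathbf U_t(l_t)$, $F_t$, $g_t$, $D_t$ and $\mathcal U^\beta_t$ from $H_t$ as in Section IV. The conditioning again applies to every expectation over inputs, including the one that defines $F_t$.

There are two laws on states, estimates and inputs:

- Under $\mathbb E^{\rm off}$, the input is $U_t\sim\mathcal U_t^\beta(X_t)$. The estimate is recorded but not used.
- Under $\mathbb E^{\rm on}$, the input is $U_t\sim\mathcal U_t^\beta(\hat X_t)$.

The expected total costs are $\mathbb J^{\rm off}$ and $\mathbb J^{\rm on}$, and $\Delta\mathbb J:=\mathbb J^{\rm on}-\mathbb J^{\rm off}$. Let $\mathcal T^\beta$ and $\mathcal T^\perp$ be the state-input trajectory laws of the offline controller and the prior. Put

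$$D_{\rm traj}:=\mathbb D[\mathcal T^\beta\|\mathcal T^\perp],\qquad R_t:=2\beta l_t\,\rho(X_t,\hat X_t),\qquad S_t:=\sum_{s<t}R_s.$$

Thus $S_{t_f}$ is the quantity $\rho_\beta(X_{0:t_f},\hat X_{0:t_f})$ of [1].

Let $\gamma:=\sum_t\gamma_t$, where $\gamma_t:=1-\mathbb E[1_{\mathbf U_t(l_t)}(U_t)e^{-R_t}]$ is computed before the inputs are conditioned. By a union bound, all inputs lie in their sets $\mathbf U_t(l_t)$ with probability at least $1-\gamma$ under that same law.

**Theorem 2.** *With each input conditioned on $\mathbf U_t(l_t)$ as above,*

$$\beta\,\Delta\mathbb J\le D_{\rm traj}+\mathbb E^{\rm on}[S_{t_f}]\le\mathbb E^{\rm off}\big[\exp(S_{t_f}+D_{\rm traj})\big]-1.\tag{5}$$

*Proof.* See Appendix II. ∎

This is [1, Theorem 2], improved by the term $-1$. As in that paper, the final bound uses only offline information. Applying it to each fixed initial state and averaging gives the version in which the relative entropy is conditioned on $X_0$.

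**Remark 3.** In [1], the value function is identified with $F_t$ but is also written as $V_t(x)=\mathbb E_x[H_t(x,U)]$. These differ by $\beta^{-1}D_t(x)$. The choice $F_t$ is the one that solves the entropy-constrained problem addressed by [1, Theorem 2]. For the controller built from $V_t$, I prove (5) only with $D_{\rm traj}$ replaced by the random sum $\sum_tD_t(X_t)$, placed inside the expectations. The offline mean of this sum is $D_{\rm traj}$. Appendix II verifies both claims.

## VI. Examples

The following examples concern the scope of the theorems and are not used in the proofs. In each, $\beta=1$, $\mathbf X=\{0,1\}$ and $\rho(0,1)=1$. The initial state is $0$, the estimator always reports the wrong state, and $M\to\infty$.

### A. No Conditioning

**Scenario.** The prior is uniform on $\{a,b\}$. All costs vanish except $H(0,b)=M$. For fixed $l>0$ and $M>l$, we have $\mathbf U(l)=\{a\}$.

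**Results.** The unconditioned gap is $M/2-M/(1+e^M)\to\infty$. Since $D\le\log2$, the exponential bound is at most $2e^{2l}$. Yet the offline confidence level $1-\gamma(l)=e^{-2l}/(1+e^{-M})$ can be made arbitrarily close to one. So the theorem is false without conditioning.

The log-ratio of the offline and online probabilities of $a$ tends to $\log2$, which exceeds $2l$ for small $l$. Hence [1, Proposition 3] also requires the conditioning.

### B. Unconditioned Relative Entropy

**Scenario.** The prior on $(a,b,c)$ is proportional to $(1,\,e^M,\,1+e^M)$. Take $H(0,\cdot)=(0,M,0)$, $H(1,\cdot)=(\log3,M,M)$ and $l=2$. Then $\mathbf U(l)=\{a,b\}$.

**Results.** After conditioning, $b$ has probability $1/2$ offline and $3/4$ online, so the gap is $M/4$. The unconditioned partition function at $0$ is at least $1/2$, so the unconditioned relative entropy is at most $\log2$. Using that entropy would give the false bound $M/4\le2e^4$.

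### C. Unconditioned Value Functions

**Scenario.** Let $t_f=2$, $\mathbf U=\{0,1\}$ and $X_1=U_0$, with uniform priors. For small fixed $\varepsilon>0$, take $l_0=l_1=2\varepsilon$ and

$$c_0(x,u)=Mu+\varepsilon1_{\{x\ne u\}},\qquad c_1(x,u)=M(1-xu),\qquad c_2=0.$$

Compute the controller without conditioning, and condition only afterward.

**Results.** Here $F_1(0)=M$ and $F_1(1)\to\log2$. The probability that $U_0=1$ tends to $1/(1+2e^{\varepsilon})$ offline and to $1/(1+2e^{-\varepsilon})$ online. The conditioning event is $U_1=0$, and on it the total cost is $M+(M+\varepsilon)U_0$.

Conditioning each input separately therefore gives a gap of order $M$. So does conditioning the whole trajectory, which in the limit forces $U_0=0$ offline and $U_0=1$ online. The exponential bound stays below $4e^{8\varepsilon}$, and $\gamma$ is close to $2/3$.

## VII. Conclusion

The robustness theorem for bounded-rational controllers follows from averaging the privacy inequality once. This removes the large-deviation analysis and replaces the exponential bound with an additive one. The same inequality, summed along a trajectory, gives the multi-step theorem.

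**Future Work.** The first bound in (5) is additive but involves online trajectories, whereas the second involves offline trajectories but is exponential. It would be useful to know which stability conditions on the dynamics give a bound that is both additive and offline.

## Appendix I. Proof of the Single-Step Theorem

*Proof of Theorem 1.* On $\mathbf U(l)$, replacing $x$ by $\hat x$ changes $H$ by at most $l\rho(x,\hat x)$. It therefore changes the integral defining $F$ by a factor of at most $e^{\beta l\rho(x,\hat x)}$, and changes $F$ by at most $l\rho(x,\hat x)$. Since $g=\beta(F-H)$, inequality (4) follows.

Average (4) over $U\sim\mathcal U^\beta(\hat x)$ and use (1):

$$0\le D(\hat x)\le\beta F(x)-\beta\,\mathbb E_{\hat x}[H(x,U)]+\rho_\beta(x,\hat x)=D(x)-\beta\,\delta(x,\hat x)+\rho_\beta(x,\hat x).$$

This is (2). Averaging over $(X,\hat X)$ and using $y\le e^{y-1}$ gives (3). ∎

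## Appendix II. Proof of the Multi-Step Theorem

*Proof of Theorem 2.* Under either law, $\mathbb E[c_t(X_t,U_t)]=\mathbb E[H_t(X_t,U_t)-F_{t+1}(X_{t+1})]$. Summing over $t$ and adding the terminal cost gives

$$\beta\,\mathbb J=\beta\,\mathbb E[F_0(X_0)]-\sum_{t<t_f}\mathbb E[g_t(X_t,U_t)].\tag{6}$$

Offline, the sum equals $D_{\rm traj}$, because $\sum_tg_t(X_t,U_t)$ is the log-density of $\mathcal T^\beta$ relative to $\mathcal T^\perp$. Online, averaging (4) gives

$$\mathbb E^{\rm on}[g_t(X_t,U_t)]\ge\mathbb E^{\rm on}[D_t(\hat X_t)-R_t]\ge-\mathbb E^{\rm on}[R_t].$$

Subtracting the two instances of (6) proves the first inequality in (5).

For the second, consider the history up to $(X_t,\hat X_t)$, before $U_t$ is drawn. The two laws differ only in how the earlier inputs were drawn. By (4), the online law of this history has density

$$\prod_{s<t}\exp\big(g_s(\hat X_s,U_s)-g_s(X_s,U_s)\big)\le e^{S_t}$$

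relative to the offline law. Also, $e^{S_t}R_t\le e^{S_t}(e^{R_t}-1)=e^{S_{t+1}}-e^{S_t}$. Since $R_t\ge0$ is a function of this history,

$$\mathbb E^{\rm on}[S_{t_f}]\le\mathbb E^{\rm off}\Big[\sum_{t<t_f}e^{S_t}R_t\Big]\le\mathbb E^{\rm off}\big[e^{S_{t_f}}\big]-1.\tag{7}$$

Finally, $d+e^s\le e^{s+d}$ for all $d,s\ge0$. Apply this with $d=D_{\rm traj}$ and $s=S_{t_f}$. ∎

*Verification of Remark 3.* Identity (6) holds for any state-feedback controller. If its trajectory law $\mathcal T$ has finite relative entropy from $\mathcal T^\perp$, then (6) gives

$$\beta\,\mathbb J+\mathbb D[\mathcal T\|\mathcal T^\perp]=\beta\,\mathbb E[F_0(X_0)]+\mathbb D[\mathcal T\|\mathcal T^\beta].$$

So $\mathcal T^\beta$ minimizes the Lagrangian of the entropy-constrained problem.

Now suppose $H_t$ is built from $V_{t+1}$ instead, with $V_{t_f}=c_{t_f}$, and let $\delta_t$ be the one-step gap for $H_t$. Telescoping with $V_t$ and applying (2) gives

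$$\beta\,\Delta\mathbb J=\beta\sum_{t<t_f}\mathbb E^{\rm on}[\delta_t(X_t,\hat X_t)]\le\sum_{t<t_f}\mathbb E^{\rm on}[R_t+D_t(X_t)].$$

The proof of (7) applies unchanged with $R_t+D_t(X_t)$ in place of $R_t$, since this quantity is at least $R_t$ and is determined before $U_t$ is drawn. ∎
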